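# Multi-scale Condensation of Attributed Networks

Claude

*Autonomous unpublished manuscript*

***Abstract*—Multi-scale attributed embeddings such as MUSAE describe a node by the attribute distributions that a random walk sees after $1,\dots,t$ steps. We ask how small a weighted network can be if it reproduces these descriptions, for a given undirected network with $k$ binary attributes, with root-mean-square error $\varepsilon$ at every scale. For first-order walks we show that $\exp(O(k\varepsilon^{-2}\log^3(k/\varepsilon)))$ nodes always suffice, whatever the size of the network and the window $t$. For small $\varepsilon$ and $\log t\ge\varepsilon^{-2}$, we construct networks that require $\exp(\Omega(k\varepsilon^{-2}))$ nodes. On the same networks, hard or soft coarsening, which merges nodes and adds up their edge weights, requires $t^{\Omega(k/\varepsilon^2)}$ nodes. Both exponents are optimal up to logarithmic factors.**

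***Index Terms*—Node embedding, graph condensation, graph coarsening, lower bounds.**

## I. Introduction

Attributed embeddings make nodes of different networks comparable. Rozemberczki, Allen and Sarkar [1] regard two nodes as similar when they see similar attribute distributions at every scale, even if no path joins them. They show that their algorithm *MUSAE* implicitly factorizes one matrix for each scale $r\le t$. This matrix is an entrywise transform of $P^rF$, where $P$ is the random walk matrix and $F$ is the attribute matrix. Their pooled algorithm *AE* uses the average of these products.

This view raises a question about whole networks: how small can a second network be if its nodes see the same attribute distributions as those of the first, in the same proportions? The answer limits how much the embedding can reveal about a network at a given precision. It also determines how far the training network, whose size enters the costs in [1], can be reduced while preserving what is trained on.

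The obvious reduction merges nodes that look alike. It fails at large scales because merging changes the speed of diffusion. A walk needs about $\ell^2$ steps to traverse $\ell$ consecutive nodes of a cycle, but only about $\ell$ steps to leave them once they are merged. Rescaling the weights corrects this at one scale. A multi-scale embedding needs a single set of weights that is correct at all scales.

We show that such weights exist, and we determine their cost. Our results concern first-order walks on undirected networks with $k$ binary attributes, and root-mean-square error $\varepsilon$ in the entries of $P^rF$. Specifically:

1) Every network has a weighted surrogate with $\exp(O(k\varepsilon^{-2}\log^3(k/\varepsilon)))$ nodes that is accurate at all scales up to $t$. The bound does not involve $t$, the degrees or the number of nodes.
2) For the pooled matrix of *AE*, $\exp(O(k\log^3(k/\varepsilon)))$ nodes suffice.
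3) For small $\varepsilon$ and large $t$, some simple graphs need surrogates with $\exp(\Omega(k\min\{\varepsilon^{-2},\log t\}))$ nodes.
4) Coarsenings of those graphs need $t^{\Omega(k\min\{\varepsilon^{-2},\log t\})}$ nodes. We match this exponent up to powers of $\log(1/\varepsilon)$.

Section II reviews earlier work, and Section III defines surrogates and constructs them. Section IV proves the upper bounds and Section V the lower bounds. Section VI discusses what remains open.

## II. Related Work

Coarsening replaces groups of nodes by supernodes. *HARP* [2] uses it to train Skip-gram embeddings, and *DiffPool* [3] learns soft assignments to supernodes. Loukas [4] and Joly and Keriven [5] give spectral and message-passing guarantees in terms of how well a coarsening preserves a chosen subspace. Li and Schild [6] find small reweighted minors that preserve the Laplacian pseudoinverse on a subspace. This preserves a quadratic form rather than a distribution of node descriptions. Condensation [7] instead learns a small synthetic network. Our bounds give a worst-case separation between condensation and coarsening with summed weights.

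Regularity lemmas give approximations whose size is independent of the input. The weak regularity lemma [8] uses $2^{O(1/\varepsilon^2)}$ parts, which is optimal [9], and Levie [10] extends it to attributed graphs and message passing of fixed depth. These cut-norm guarantees are informative for dense graphs. For bounded degrees, a compactness argument of Alon gives small graphs with nearly the same neighbourhood statistics [11], with a size bound depending on the radius. Chen, Chen and Bruna [12] bound the number of exact values of propagated features in terms of degree and depth. We know of no earlier surrogate bound that is uniform in both the network and the number of scales.

Several of our tools are borrowed. Compressing a power of the walk underlies Markov state models [13] and diffusion wavelets [14]. Matching matrix functions through resolvents is the idea of rational Krylov methods [15]. We also use classical Dirichlet–Neumann bracketing, shifted grids [16], the forward–backward martingale decomposition [17], and an entropy inequality from [18], [19]. The new steps are to combine many lags in one reversible chain, to randomize the scales at which one lag hands over to the next, and to show that a coarsening must store information at every dyadic lag.

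## III. Surrogate Network Models

A *network* $G$ has a finite node set $V$, symmetric nonnegative weights $w$ with positive degrees, and attributes $f_1,\dots,f_k:V\to[0,1]$, the columns of $F$. Loops are allowed. The network is *binary* if the attributes take values in $\{0,1\}$. Let $\pi$ be the normalized degrees and $P$ the walk matrix. We scale $w$ so that $w(u,v)=\pi(u)P(u,v)$.

**Notation:** Inner products and norms are those of $L^2(\pi)$, where $P$ is self-adjoint with spectrum in $[-1,1]$. For symmetric weights $w'$, put
$$\mathcal E_{w'}(\phi)=\tfrac12\sum_{u,v}w'(u,v)(\phi(u)-\phi(v))^2 .$$
Thus $\mathcal E_w(\phi)=\langle\phi,(I-P)\phi\rangle$. For $s>0$, put
$$R_s=(I+s(I-P))^{-1},\qquad R_s^-=(I+s(I+P))^{-1}.$$
Their Neumann series show that neither increases the supremum norm. A tilde marks the objects of a second network $H$. The letters $c,C$ and all implied constants denote positive absolute constants.

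### A. Surrogates and coarsenings

Given a coupling $(U,Z)$ of $\pi$ and $\tilde\pi$, define
$$\mathrm{err}(r)^2=\frac1k\sum_{a=1}^k\mathbb E\big(P^rf_a(U)-\tilde P^r\tilde f_a(Z)\big)^2 .$$
We call $H$ a *$(t,\varepsilon)$-surrogate* of $G$ if a single coupling has $\mathrm{err}(r)\le\varepsilon$ for all $r=1,\dots,t$. Accuracy is required at each scale because *MUSAE* fits each scale separately.

A surrogate is a *$(t,\varepsilon)$-coarsening* if its weights are $S^\top wS$ for a row-stochastic matrix $S$, and the coupling is $Z\sim S(U,\cdot)$. Its attributes may be arbitrary. It is *hard* if $S$ has entries in $\{0,1\}$.

**Remark 1.** *Feature embeddings transfer from a surrogate.*

Write $\bar f_a=\mathbb E_\pi f_a$ and $\mathrm{sp}(x)=\log(1+e^x)$. With $b$ negative samples, the target $\log(P^rf_a(v)/\bar f_a)-\log b$ of [1, Theorem 1] is the optimal value of $g^\top h_a$ in the Skip-gram loss
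$$\frac1k\sum_a\Big[P^rf_a(v)\,\mathrm{sp}(-g^\top h_a)+b\,\bar f_a\,\mathrm{sp}(g^\top h_a)\Big].$$
Restrict all vectors to norm at most $D$, minimize over $g$, and average over $v\sim\pi$. Since $\bar f_a=\mathbb E_\pi P^rf_a$, the results for $G$ and $H$ differ by at most $(1+b)(1+D^2)\varepsilon$, for every choice of feature vectors $h_a$. So feature vectors that are optimal on $H$ are nearly optimal on $G$.

### B. Construction for given bands of scales

Let $G$ be binary and $0<\varepsilon\le1/2$. For a large absolute constant $C_0$, put
$$\eta=1/\lceil(2k/\varepsilon)^{C_0}\rceil,\qquad B=\eta^{-20}.$$
A *system of bands* is a family of intervals $[B^{p_i},B^{q_i}]$, $i=1,\dots,M$, whose integer exponents satisfy
$$0=p_1<q_1<p_2<\dots<q_M,\qquad \sum_i(q_i-p_i)\le3\varepsilon^{-2}.$$
Each band has a range $[s_i^-,s_i^+]$ and a lag $\tau_i$. Put $s_i^+=B^{q_i}/\eta$. For the first band, put $s_1^-=1/2$ and $\tau_1=1$. For $i\ge2$, put $s_i^-=\eta B^{p_i}$ and choose an odd integer $\tau_i\in[\eta^2s_i^-/2,\ \eta^2s_i^-]$.

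**Algorithm 1: Surrogate for a system of bands**

1. Replace $G$ by its bipartite double cover. Its nodes are pairs $(v,\sigma)$ with $\sigma=\pm1$, and each step flips $\sigma$. The projection to $V$ preserves $\pi$ and every $P^rf_a$. Let $\mathcal F=\{f_a,\sigma f_a:a\le k\}$.
2. The *probes* of band $i$ are the functions $g=R_{\bar s}^{\,n}f$, where $f\in\mathcal F$, $1\le n\le n_0=\lceil\log_2(1/\eta)\rceil$, and $\bar s\in\{s_i^-,2s_i^-,4s_i^-,\dots\}$ is at most $s_i^+$. Round each probe down to a grid of mesh $\eta\sqrt{\tau_i/\bar s}$ with a uniformly random offset. Call the result $[g]$.
3. Let $\mathcal C_i$ partition the nodes by the rounded probes of bands $i,\dots,M$. The partition $\mathcal C_{M+1}$ is trivial. Let $\mathcal C_0$ refine $\mathcal C_1$ by the values of $F$ and $\sigma$.
4. Put $w_i(u,v)=\pi(u)P^{\tau_i}(u,v)/\tau_i$. Obtain $w_i^\circ$ from $w_i$ by deleting all pairs in different cells of $\mathcal C_{i+1}$.
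5. Put $\hat w=\sum_iw_i^\circ+(\eta^2/s_M^+)\,w$. Output the network $H$ whose nodes are the cells of $\mathcal C_0$, with summed weights $\hat w$ and inherited attributes.

The deletions in step 4 stop short lags from affecting the descriptions at larger scales. The last term in step 5 keeps all degrees positive. Since all lags are odd, $H$ is bipartite with sides given by $\sigma$.

## IV. Analysis of Multi-scale Condensation

We start with three facts that hold for all networks.

**Lemma 1.** *Let $|f|\le1$.*

*(i) If $r\le r'$ have equal parity, then $\|P^rf-P^{r'}f\|^2\le\|P^rf\|^2-\|P^{r'}f\|^2$.*

*(ii) If $r_1<r_2<\cdots$ are even and $\phi_j=(P^{r_j}-P^{r_{j+1}})f$, then*
$$\sum_j\|\phi_j\|^2\le1,\qquad\sum_jr_j\big(\|\phi_j\|^2-\|P\phi_j\|^2\big)\le1 .$$

**Lemma 2.** *For a stationary walk $(X_n)$, a real function $g$ and an integer $T\ge1$,*
$$\mathbb E\max_{n\le T}\,(g(X_n)-g(X_0))^2\le CT\,\mathcal E_w(g).$$

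**Lemma 3.** *There is an absolute $\kappa>0$ with the following property. Let $(U,Z)$ couple two networks, and let $|f|,|\tilde f|\le1$, $r\ge1$ and $0<\eta\le1/16$. Suppose that*
$$R_sf(U)-\tilde R_s\tilde f(Z)\quad\text{and}\quad R_s^-f(U)-\tilde R_s^-\tilde f(Z)$$
*have $L^2$ norm $O(\sqrt\eta)$ for all $s\in[\max\{1/2,\eta r\},16r]$. Then $P^rf(U)-\tilde P^r\tilde f(Z)$ has $L^2$ norm $O(\eta^\kappa)$.*

*Proofs.* See Appendix. □

### A. Multi-scale case (MUSAE)

**Lemma 4.** *For some offsets, Algorithm 1 returns a binary network with*
$$\log|\tilde V|\le Ck\log^3B\,\sum_i(q_i-p_i)^2,$$
*and there is a coupling with $\mathrm{err}(r)\le\varepsilon^2$ for every integer $r$ in a band.*

*Proof.* **Size.** Band $i$ has $O(k(q_i-p_i)\log^2B)$ probes. Each is bounded by $1$, so it has at most $B^{O(q_i-p_i)}$ rounded values. The values of $F$ and $\sigma$ contribute a factor $2^{k+1}$. This gives the size bound. For large $C_0$, both $M$ and the total number of probes are at most $1/\eta$.

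**Cells are rarely left.** Put $T_i=s_i^+/\eta^2$. Let $\beta_i$ be the probability that a stationary $P$-walk leaves its cell of $\mathcal C_{i+1}$ within $T_i$ steps. Since $y/(1+\bar sy)^{2n}\le1/\bar s$ for $y\ge0$,
$$\mathcal E_w(R_{\bar s}^{\,n}f)\le1/\bar s\qquad(n\ge1).\tag{1}$$
A randomly shifted grid of mesh $\rho$ meets an interval of length $x$ with probability at most $x/\rho$. For $i'>i$ we have $T_i/\tau_{i'}\le2\eta^{14}$. By Lemma 2, a given rounded probe of band $i'$ therefore changes within $T_i$ steps with probability at most
$$\frac{C\sqrt{T_i/\bar s}}{\eta\sqrt{\tau_{i'}/\bar s}}=O(\eta^6).$$
Summing over probes and over $i$ gives $\mathbb E\sum_i\beta_i=O(\eta^4)$. Fix offsets for which every $\beta_i\le\eta^2$.

**The coupling.** The terms of $\hat w$ that follow $w_i^\circ$ have total weight at most
$$\sum_{i'>i}1/\tau_{i'}+\eta^2/s_M^+\le2\eta^2/s_i^+.\tag{2}$$
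The weight deleted from $w_1=w$ is at most $\beta_1$. So the degrees $\hat d$ of $\hat w$ satisfy
$$\sum_v|\hat d(v)-\pi(v)|\le3\eta^2.\tag{3}$$
Hence there is a coupling in which $Z$ is the cell of $U$ with probability $1-O(\eta^2)$. We identify functions on $H$ with functions constant on the cells of $\mathcal C_0$.

Fix $f\in\mathcal F$ and $s\in[s_i^-,s_i^+]$. We compare $u=R_sf$ with $\tilde u=\tilde R_sf$. Put
$$J^*=\|u-f\|^2+s\,\mathcal E_w(u)=\langle f,f-u\rangle\le1 .$$
Among functions on $H$, $\tilde u$ minimizes the quadratic functional
$$\tilde J(\phi)=\sum_v\hat d(v)(\phi(v)-f(v))^2+s\,\mathcal E_{\hat w}(\phi).$$
Consequently, for every function $\phi$ on $H$,
$$\sum_v\hat d(v)(\phi(v)-\tilde u(v))^2\le\tilde J(\phi)-\tilde J(\tilde u).\tag{4}$$

We need one scalar estimate. For odd $\tau$, $x\in[-1,1)$ and $y=(1-x^\tau)/\tau$,
$$\frac1{1-x}\le\frac1y\le\frac1{1-x}+\tau.\tag{5}$$
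The left inequality holds because $x^\tau$ is $\tau$-Lipschitz on $[-1,1]$. The right one is immediate for $x\le0$, and follows from $x^\tau\le1/(1+\tau(1-x))$ for $x>0$. By the spectral theorem, (5) gives $\mathcal E_{w_i}\le\mathcal E_w$. It also shows that
$$u'=\big(I+\tfrac s{\tau_i}(I-P^{\tau_i})\big)^{-1}f$$
satisfies $\|u'-u\|\le\tau_i/s\le\eta^2$ for $i\ge2$. For $i=1$ we have $u'=u$.

**Lower estimate for $\tilde J$.** Let $K$ be the chain $P^{\tau_i}$, modified to stay in place whenever it would leave its cell of $\mathcal C_{i+1}$. It is reversible for $\pi$, and $\mathcal E_{w_i^\circ}(\psi)=\langle\psi,(I-K)\psi\rangle/\tau_i$. Define $u^\circ$ as we defined $u'$, with $K$ in place of $P^{\tau_i}$. From (3), $|\tilde u|\le1$ and $\hat w\ge w_i^\circ$, we get
$$\tilde J(\tilde u)\ge\min_\psi\big\{\|\psi-f\|^2+s\,\mathcal E_{w_i^\circ}(\psi)\big\}-O(\eta^2)=\langle f,f-u^\circ\rangle-O(\eta^2).$$
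Both $u^\circ$ and $u'$ are expectations of $f$ after a geometric number $N$ of steps of their respective chains, with $\mathbb EN=s/\tau_i$. Start both chains at the same stationary node. They can be coupled to agree unless $N\tau_i>T_i$ or the underlying $P$-walk leaves its cell within $T_i$ steps. These events have total probability at most $s/T_i+\beta_i\le2\eta^2$. Thus $|\langle f,u^\circ-u'\rangle|\le4\eta^2$, and
$$\tilde J(\tilde u)\ge J^*-O(\eta^2).\tag{6}$$

**Upper estimate for $\tilde J$.** Choose a probe parameter $\bar s$ of band $i$ with $\theta=\bar s/s\in[1/2,1]$. The resolvent identity gives
$$u=\sum_{n\ge1}\theta(1-\theta)^{n-1}R_{\bar s}^{\,n}f .$$
Let $\phi$ be this sum truncated at $n_0$, with every probe rounded. Measure the difference in the norm $(\|\psi\|^2+s\,\mathcal E_{w_i}(\psi))^{1/2}$. The omitted coefficients sum to at most $\eta$, so by (1) truncation costs $O(\eta)$. Since $\mathcal E_{w_i}(\psi)\le2\|\psi\|^2/\tau_i$, our choice of mesh makes rounding cost $O(\eta)$ as well. Hence
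$$\|\phi-u\|^2+s\,\mathcal E_{w_i}(\phi-u)=O(\eta^2).\tag{7}$$
By the triangle inequality, $\|\phi-f\|^2+s\,\mathcal E_{w_i}(\phi)\le J^*+O(\eta)$.

The function $\phi$ is constant on the cells of $\mathcal C_i$. So $\mathcal E_{w_{i'}^\circ}(\phi)=0$ for every $i'<i$. Since $|\phi|\le2$, the later terms of $\hat w$ add $O(\eta^2)$ to $\tilde J(\phi)$, by (2). Together with (3) and $w_i^\circ\le w_i$, this gives
$$\tilde J(\phi)\le J^*+O(\eta).\tag{8}$$

**Conclusion.** Combining (3), (4), (6), (7) and (8) yields $\|u-\tilde u\|=O(\sqrt\eta)$. In both networks $R_s^-f_a=\sigma R_s(\sigma f_a)$, so the same bound holds for $R_s^-f_a$. All these functions are bounded by $1$, so the bounds also hold under our coupling. For $r$ in band $i$, the interval in Lemma 3 lies in $[s_i^-,s_i^+]$. Therefore $\mathrm{err}(r)=O(\eta^\kappa)$, which is at most $\varepsilon^2$ for large $C_0$. □

Between the bands we use monotonicity. Let $e(r)=\frac1k\sum_a\|P^rf_a\|^2$, a nonincreasing sequence in $[0,1]$. Call $[B^j,B^{j+1}]$ *block* $j$, and give it the *mass*
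$$\mu_j=e(B^j-1)-e(B^{j+1}+1).$$
Each decrement of $e$ is counted at most twice, so $\sum_j\mu_j\le2$.

**Lemma 5.** *Suppose that a coupling has $\mathrm{err}\le\varepsilon^2$ on all bands. If $r$ lies in a gap between consecutive bands, and the blocks of that gap have total mass $\mu$, then $\mathrm{err}(r)^2\le C(\varepsilon^2+\mu)$.*

*Proof.* Let the gap be $(B^q,B^p)$. Choose $r_-\in\{B^q-1,B^q\}$ and $r_+\in\{B^p,B^p+1\}$ with the parity of $r$. Both lie in bands, so $|\tilde e(r_\pm)-e(r_\pm)|\le2\varepsilon^2$. Also $e(r_-)-e(r_+)\le\mu$. Applying Lemma 1(i) to $r_-$ and $r$ in both networks gives
$$\mathrm{err}(r)\le\mathrm{err}(r_-)+\sqrt\mu+\sqrt{\mu+4\varepsilon^2}.\qquad\square$$

**Theorem 1.** *For all $t\ge1$ and $0<\varepsilon\le1/2$, every binary network has a binary $(t,\varepsilon)$-surrogate with at most*
$$\exp\big(Ck\varepsilon^{-2}\log^3(k/\varepsilon)\big)$$
*nodes.*

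*Proof.* Let $L\ge0$ be the least integer with $B^{L+1}\ge t$, and consider blocks $0,\dots,L$. *Mark* blocks $0$ and $L$. Also mark each block $j$ for which adding $\mu_j$ changes the value of $\lfloor\varepsilon^{-2}\sum_{j'<j}\mu_{j'}\rfloor$. At most $2+2\varepsilon^{-2}\le3\varepsilon^{-2}$ blocks are marked, and every run of unmarked blocks has mass less than $\varepsilon^2$.

The cost in Lemma 4 is quadratic in the length of a band, so we break long runs of marked blocks at random. Give each marked block a half-open interval of length
$$\theta_j=\frac{\varepsilon^2}{2(\varepsilon^2+\mu_j)}\le\frac12 ,$$
and lay these intervals end to end in order. Draw $\xi$ uniformly from $[0,1)$. *Drop* a marked block, other than $0$ and $L$, if its interval meets $\xi+\mathbb Z$. The maximal runs of consecutive blocks that are marked and not dropped form a system of bands. Apply Lemma 4 to it.

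Within one band, the intervals of blocks other than $0$ and $L$ are contiguous and miss $\xi+\mathbb Z$. So $\sum\theta_j\le2$ over the band. By Cauchy–Schwarz, a band of $\ell$ blocks has
$$\ell^2\le\sum\theta_j\sum\theta_j^{-1}\le4\sum(1+\mu_j/\varepsilon^2).$$
Hence $\sum_i(q_i-p_i)^2=O(\varepsilon^{-2})$ for every $\xi$, and every resulting network has the required size.

Two successive marked blocks are never both dropped. So a gap contains at most one dropped block and at most two runs of unmarked blocks. For a fixed $r\le t$, only two marked blocks at most can ever share a gap with $r$. Block $j$ is dropped with probability at most $\theta_j$, and $\theta_j\mu_j\le\varepsilon^2/2$. Lemmas 4 and 5 now give
$$\mathbb E_\xi\,\mathrm{err}(r)^2=O(\varepsilon^2).$$

As $\xi$ varies, only $O(\varepsilon^{-2})$ systems of bands occur. Take the disjoint union of their networks, with volumes proportional to their probabilities, and mix the couplings accordingly. The squared error of the union is $\mathbb E_\xi\,\mathrm{err}(r)^2$. Replacing $\varepsilon$ by $c\varepsilon$ completes the proof. □

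**Remark 2.** *The surrogate can be made ergodic, as assumed in [1].*

Apply Theorem 1 with $\varepsilon/2$, and add a sufficiently small weight to every pair of nodes. Both $\tilde\pi$ and the first $t$ powers of $\tilde P$ are continuous in the weights.

### B. Pooled case (AE)

**Theorem 2.** *For all $t\ge1$ and $0<\varepsilon\le1/2$, every binary network can be coupled to a binary network with at most $\exp(Ck\log^3(k/\varepsilon))$ nodes so that the rows of their pooled matrices $\frac1t\sum_{r=1}^tP^rF$ agree to root-mean-square error $\varepsilon$.*

*Proof.* At most two blocks cover the integers in $[\varepsilon t,t]$. Apply Lemma 4 to the bands formed by these blocks and block $0$. The scales below $\varepsilon t$ contribute at most $\varepsilon$ to the pooled error, and the others contribute at most $\varepsilon^2$. Replace $\varepsilon$ by $\varepsilon/2$. □

### C. Coarsening

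**Theorem 3.** *For all $t\ge2$ and $0<\varepsilon\le1/2$, every binary network has a hard $(t,\varepsilon)$-coarsening with at most*
$$(t/\varepsilon)^{Ck\min\{\varepsilon^{-2},\,\log t\}\log^2(1/\varepsilon)}$$
*nodes.*

*Proof.* Define $\eta$ and $B$ with $k$ replaced by $1$. Use all marked blocks from the proof of Theorem 1 to form the bands. There are $O(\min\{\varepsilon^{-2},\log t\})$ such blocks.

Work on $G$ itself. Partition it by $F$ and by the probes $R_{\bar s}^{\,n}f_a$ and $(R_{\bar s}^-)^nf_a$, rounded to mesh $\eta/\sqrt{\bar s}$. There are $O(k\log^2B)$ probes per marked block, each with $(t/\varepsilon)^{O(1)}$ rounded values. This gives the size bound.

Let $H$ be the coarsening by this partition, with inherited attributes. Then $\tilde R_sf_a$ is the orthogonal projection of $R_sf_a$ onto the cell-constant functions, for the inner product $\langle\psi,(I+s(I-P))\psi'\rangle$. The proof of (7), with lag $1$, supplies a cell-constant function within $O(\eta)$ of $R_sf_a$ in this norm. So $\|R_sf_a-\tilde R_sf_a\|=O(\eta)$ for $s$ in the range of any band. The same argument applies with $-P$ in place of $P$.

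Lemma 3 gives error at most $\varepsilon^2$ on the bands, and Lemma 5 gives error $O(\varepsilon)$ between them. Replace $\varepsilon$ by $c\varepsilon$. □

## V. Lower Bounds

### A. A product of cycles

Let $\varepsilon$ be smaller, and $t$ larger, than suitable absolute constants. For a small absolute $c_0>0$, put
$$h=\lfloor\tfrac12\log_2t\rfloor,\qquad m=\min\{h-1,\lfloor c_0\varepsilon^{-2}\rfloor\},\qquad r_j=2^{h+j}.$$
Then $m=\Theta(\min\{\varepsilon^{-2},\log t\})$ and $r_{m+1}\le t$. Let $\ell_j$ be the least odd integer that is at least $10\sqrt{r_j}$.

The graph $G^*$ has node set $\prod_{a=1}^k\prod_{j=1}^m\mathbb Z_{\ell_j}$. Two nodes are adjacent when they differ by $\pm1$ in every coordinate. This graph is simple, regular, connected and non-bipartite, and its walk moves all coordinates independently. Define
$$\chi_{aj}(v)=\cos(2\pi v_{aj}/\ell_j),\qquad f_a=\mathbf 1\Big[\sum_j\chi_{aj}>0\Big].$$
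Under the uniform distribution, the $\chi_{aj}$ are independent with mean $0$ and variance $1/2$. They are eigenfunctions of $P$, and their eigenvalues $\lambda_j=\cos(2\pi/\ell_j)$ satisfy
$$\frac1{18r_j}\le1-\lambda_j\le\frac1{5r_j}.\tag{9}$$

**Lemma 6.** *Let $H$ be a $(t,\varepsilon)$-surrogate of $G^*$, and put $\phi_{aj}=(\tilde P^{r_j}-\tilde P^{r_{j+1}})\tilde f_a$. For all $\omega_1,\dots,\omega_m\in[1/15,1]$,*
$$\sum_{a,j}\omega_j\,\mathbb E[\phi_{aj}(Z)\chi_{aj}(U)]\ge ck\sqrt m .$$

*Proof.* Put $\alpha_j=\langle f_a,\chi_{aj}\rangle$, which does not depend on $a$. It is nonnegative because $f_a$ is nondecreasing in $\chi_{aj}$. The sum $W=\sum_j\chi_{aj}$ has $\mathbb EW^2=m/2$ and $\mathbb EW^4\le3m^2$. By Hölder's inequality,
$$\sum_j\alpha_j=\tfrac12\mathbb E|W|\ge c_1\sqrt m$$
for an absolute $c_1>0$. By (9),
$$\langle(P^{r_j}-P^{r_{j+1}})f_a,\chi_{aj}\rangle=\lambda_j^{r_j}(1-\lambda_j^{r_j})\,\alpha_j\ge\alpha_j/25 .$$
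Passing from $G^*$ to $H$ changes the average of this quantity over $a$ by at most $2\varepsilon$. So the sum in the lemma is at least $k(c_1\sqrt m/375-2\varepsilon m)$. Since $\varepsilon\sqrt m\le\sqrt{c_0}$, the claim holds for small $c_0$. □

### B. Information carried by a node of the surrogate

We write $I(\cdot\,;\cdot)$ for mutual information and $|\cdot|$ for the Euclidean norm. Call a random vector $\xi$ *subgaussian* if $\mathbb Ee^{\theta^\top\xi}\le e^{|\theta|^2/2}$ for all $\theta$. The next lemma is standard [18], [19].

**Lemma 7.** *If $Z$ and $\xi$ take finitely many values and $\xi$ is subgaussian, then for every vector-valued function $\psi$,*
$$\big(\mathbb E\,\psi(Z)^\top\xi\big)^2\le2\,I(Z;\xi)\;\mathbb E|\psi(Z)|^2 .$$

*Proof.* See Appendix. □

**Theorem 4.** *There are absolute constants $c,\varepsilon_0,t_0>0$ such that, for all $k\ge1$, $0<\varepsilon\le\varepsilon_0$ and $t\ge t_0$:*

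*(i) every $(t,\varepsilon)$-surrogate of $G^*$ has at least $\exp(ck\min\{\varepsilon^{-2},\log t\})$ nodes;*

*(ii) every $(t,\varepsilon)$-coarsening of $G^*$, hard or soft, has at least $t^{\,ck\min\{\varepsilon^{-2},\log t\}}$ nodes.*

*Proof.* (i) The vector $\xi=(\chi_{aj}(U))_{a,j}$ is subgaussian by Hoeffding's lemma. Lemma 1(ii), applied in $H$, gives $\sum_{a,j}\|\phi_{aj}\|^2\le k$. Lemma 6 with $\omega_j=1$ and Lemma 7 yield
$$c^2k^2m\le2k\,I(Z;\xi)\le2k\log|\tilde V| .$$

(ii) We show that $Z$ carries $\Omega(km)$ additional information at every dyadic lag. Let $X_0=U,X_1,X_2,\dots$ be a stationary walk on $G^*$, conditionally independent of $Z$ given $U$.

View $S$ as a contraction from $L^2(\tilde\pi)$ to $L^2(\pi)$. Then $\tilde P=S^*PS$, and so $\|\tilde P\phi\|\le\|PS\phi\|$. By the spectral theorem, the decrements $\|P^iS\phi\|^2-\|P^{i+1}S\phi\|^2$ are nonincreasing in $i\ge0$. Reversibility now gives, for $n\ge1$,
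$$\mathbb E\,\mathrm{Var}(\phi(Z)\mid X_n)=\|\phi\|^2-\|P^nS\phi\|^2\le n\big(\|\phi\|^2-\|\tilde P\phi\|^2\big).\tag{10}$$

Fix $n\in\{1,2,4,\dots,2^h\}$, so that $2n\le r_j$ for all $j$. Put
$$\xi_{aj}=\sqrt{r_j/n}\,\big(\chi_{aj}(X_n)-\lambda_j^n\chi_{aj}(X_{2n})\big),$$
$$\psi_{aj}=\sqrt{r_j/n}\,\big(\phi_{aj}(Z)-\mathbb E[\phi_{aj}(Z)\mid X_{2n}]\big).$$
By (10) and Lemma 1(ii), $\mathbb E|\psi|^2\le2k$.

Given $X_{2n}$, the $\xi_{aj}$ are independent and centred. Each is a function of the $n$ independent signs of one coordinate of the reversed walk. Changing one sign changes it by at most $(4\pi/\ell_j)\sqrt{r_j/n}\le2/\sqrt n$. By the moment generating function form of the bounded differences inequality, $\xi$ is subgaussian given $X_{2n}$.

Since $\xi$ is centred given $X_{2n}$, and the $\chi_{aj}$ are eigenfunctions,
$$\mathbb E[\psi_{aj}\xi_{aj}]=\omega_j\,\mathbb E[\phi_{aj}(Z)\chi_{aj}(U)],\qquad\omega_j=\frac{r_j}{n}\lambda_j^n(1-\lambda_j^{2n}).$$
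Here $2r_j(1-\lambda_j)\lambda_j^{3n}\le\omega_j\le2r_j(1-\lambda_j)$. By (9) we have $\lambda_j^{3n}\ge0.7$, and hence $\omega_j\in[1/15,1]$. Lemma 6 gives $\mathbb E\,\psi^\top\xi\ge ck\sqrt m$.

Apply Lemma 7 conditionally on $X_{2n}$, and average using Cauchy–Schwarz. This gives
$$c^2k^2m\le4k\,I(Z;X_n\mid X_{2n}).$$
By the Markov property, $I(Z;X_n\mid X_{2n})=I(Z;X_n)-I(Z;X_{2n})$. The sum over the $h+1$ values of $n$ telescopes, so
$$\log|\tilde V|\ge I(Z;X_1)\ge\tfrac14c^2km(h+1)=\Omega(km\log t).\qquad\square$$

## VI. Discussion and Conclusion

For small $\varepsilon$ and $\log t\ge\varepsilon^{-2}$, we have determined the worst-case logarithm of the number of nodes, up to factors polylogarithmic in $k/\varepsilon$. It is $k/\varepsilon^2$ for surrogates and $(k/\varepsilon^2)\log t$ for coarsenings. So for fixed $k$ and precision, no window size lets the statistics used by *MUSAE* separate a network from all weighted networks of a certain bounded size. Merging nodes and summing weights cannot in general produce such a network.

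The exponential dependence on $\varepsilon^{-2}$ comes from requiring accuracy at every scale. For the pooled matrix, the dependence on $1/\varepsilon$ is at most quasi-polynomial.

Our errors are additive in the probabilities $P^rF$ and averaged over nodes and attributes. They control the bounded Skip-gram loss, but not the logarithms of very small entries. The construction reads the whole input, and we make no claim about its running time.

Three questions remain open. The first is whether the factor $\log^3(k/\varepsilon)$ in Theorem 1 is needed. The second is the optimal surrogate size when $\log t$ is much smaller than $\varepsilon^{-2}$, where our bounds do not match. The third is whether a bound independent of $t$ holds for the second-order walks of [1], since our proofs use reversibility.

## Appendix

*Proof of Lemma 1.* By the spectral theorem, it suffices to check scalar inequalities for $x\in[-1,1]$.

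For (i), put $y=x^{r'-r}\in[0,1]$ and use $(1-y)^2\le1-y^2$.

For (ii), the numbers $y_j=x^{r_j}-x^{r_{j+1}}$ are nonnegative and sum to at most $1$. Moreover,
$$r_j(1-x^2)y_j\le r_j(1-x^2)e^{-r_j(1-x^2)/2}\le1 .$$
So both $\sum_jy_j^2$ and $\sum_jr_j(1-x^2)y_j^2$ are at most $1$. □

*Proof of Lemma 2.* We use the decomposition of [17]. Put
$$d_n=g(X_n)-Pg(X_{n-1}),\qquad d_n^*=g(X_{n-1})-Pg(X_n),\qquad g'=g-Pg .$$
Then
$$2(g(X_n)-g(X_0))=\sum_{j=1}^nd_j-\sum_{j=1}^nd_j^*+g'(X_n)-g'(X_0).$$
The $d_j$ are martingale differences. By reversibility, so are the $d_j^*$ when read backwards from $T$. Each has second moment $\|g\|^2-\|Pg\|^2\le2\mathcal E_w(g)$. Doob's inequality bounds the expected squared maximum of each sum by $CT\mathcal E_w(g)$. Finally,
$$\mathbb E\max_{n\le T}g'(X_n)^2\le(T+1)\|g'\|^2\le2(T+1)\mathcal E_w(g).\qquad\square$$

*Proof of Lemma 3.* For $z\notin[-1,1]$, define the analytic $L^2$-valued function
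$$\Delta(z)=[(z-P)^{-1}f](U)-[(z-\tilde P)^{-1}\tilde f](Z).$$
Its norm is at most $2/\mathrm{dist}(z,[-1,1])$. So the functions $D_\pm(\zeta)=\zeta\,\Delta(\pm(1+\zeta))$ have norm $O(1)$ on the sector $|\arg\zeta|\le0.95\pi$. At $\zeta=1/s$ they equal, up to sign, the two differences in the hypothesis.

We use the two-constants theorem [20]: if an analytic function is bounded by $A$ on a domain and by $\delta\le A$ on part of its boundary, then its modulus at an interior point is at most $\delta^\nu A^{1-\nu}$, where $\nu$ is the harmonic measure of that part. Apply this to unit linear functionals of $D_\pm$ on the slit domain
$$\{\rho/4<|\zeta|<4\rho,\ |\arg\zeta|<0.95\pi\}\setminus[\rho/2,\rho].$$
On the arc $|\zeta|=\rho$, $|\arg\zeta|\le0.9\pi$, the harmonic measure of the slit is at least some $2\kappa>0$. By scaling, $\kappa$ does not depend on $\rho$. Hence
$$\|D_\pm(\zeta)\|=O(\eta^\kappa)\tag{11}$$
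whenever $|\arg\zeta|\le0.9\pi$ and the hypothesis covers all $s\in[1/|\zeta|,2/|\zeta|]$.

By Cauchy's formula, the difference we must bound is $\frac1{2\pi i}\oint z^r\Delta(z)\,dz$. Integrate over the rhombus with vertices $\pm(1+1/r)$ and $\pm i/2$. Its right half consists of the points
$$z=1+\zeta=(1-y)(1+1/r)\pm iy/2,\qquad0\le y\le1,$$
and its left half consists of their negatives. At these points,
$$|\arg\zeta|\le0.9\pi,\qquad\frac1{8r}\le|\zeta|\le\min\Big\{2,\frac1r+2y\Big\},\qquad|z|^r\le e^{1-ry/2}.$$
The lower bound on $|\zeta|$ follows from the real part when $y\le1/(4r)$, and from the imaginary part otherwise. So the integral has norm at most
$$C\int_0^1re^{-ry/2}\max\|D_\pm(\zeta)\|\,dy,$$
where the maximum is over the four sides.

If $ry\le1/(3\eta)$, then $|\zeta|\le1/(\eta r)$ and (11) applies. The remaining values of $y$ contribute $O(e^{-1/(6\eta)})$. □

*Proof of Lemma 7.* Let $\theta_z=\mathbb E[\xi\mid Z=z]$. Let $K_z$ be the relative entropy of the law of $\xi$ given $Z=z$ with respect to the law of $\xi$. The variational formula for relative entropy gives
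$$K_z\ge\theta_z^\top\theta_z-\log\mathbb Ee^{\theta_z^\top\xi}\ge|\theta_z|^2/2 .$$
Averaging gives $\mathbb E|\theta_Z|^2\le2I(Z;\xi)$. Now apply Cauchy–Schwarz to $\mathbb E\,\psi(Z)^\top\xi=\mathbb E\,\psi(Z)^\top\theta_Z$. □
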